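\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\mH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\pa}{\partial}

\title{The cost of exact control for the wave equation on graphs with a minimal number of controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

We consider the wave equation with zero potential on a finite metric graph, controlled by Neumann vertex controllers and Dirichlet edge controllers. The graph has no bridges, its degrees are at least three, and its edge lengths lie in $[1,2]$. If the lengths are rationally independent, the least number of controllers giving exact controllability is $\beta+1$, where $\beta$ is the number of independent cycles. We ask how large the controls must then be. With the best placement, and control time twice the total length, the worst case depends on the edge connectivity. It is $2^{\beta/2}$ up to polynomial factors among $2$-edge-connected graphs, superpolynomial but subexponential among $3$-edge-connected graphs, and $O(\beta^3)$ among $4$-edge-connected graphs. On a cubic graph with at least six vertices and rationally independent lengths, the least cost equals, up to polynomial factors, the least number of source-to-sink paths in an acyclic orientation with one source and one sink.

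\section{Introduction}

The control theory of networks of strings is developed in the monographs \cite{AI,DZ,LLS}. On a tree, exact controllability is obtained by acting on all boundary vertices except possibly one \cite{Sch,AZ}. Cycles carry waves that are almost invisible from the rest of the graph, so each cycle needs a controller. For distributed controls the relevant geometric condition is studied in \cite{ADJL}.

For controllers located at points, Avdonin and Zhao \cite{AZ2} found a construction that works on every graph. One chooses an acyclic orientation, puts a Neumann controller at each source, and puts Dirichlet controllers on all outgoing edges but one at each vertex. The result is called a single-track (ST) active set. Avdonin and Edward \cite{AE} treated ST active sets with Neumann controls in $H^1(0,T)'$ and Dirichlet controls in $L^2(0,T)$. Both papers show how the orientation enters the number of controllers and the control time.

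In this paper we ask how the orientation affects the \emph{size} of the controls, and whether some placement keeps this size moderate on a large graph. For finite-dimensional networks, it is known that using few controllers can be very expensive \cite{PZB}. For strings, the cost has been studied as a function of the frequency or regularity of the target in a fixed configuration; see \cite{DZ} and the recent paper \cite{AS}. We know of no earlier result on its growth with the number of cycles.

We work with zero potential, on graphs without bridges whose degrees are at least three and whose edge lengths lie in $[1,2]$. Let $\beta$ be the number of independent cycles. We use $\beta+1$ controllers, the least possible number when the lengths are rationally independent. Our upper bounds hold for all such lengths in $[1,2]$, independent or not, once $T$ is at least twice the total length. Our lower bounds require rational independence and hold for every $T$, with a factor $T^{-1/2}$.

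Theorem \ref{cubic} concerns cubic graphs. The cost of an ST active set with $\beta+1$ controllers is, up to factors polynomial in $\beta$ and $T$, the number of directed paths from the source to the sink. If there are at least six vertices, these are the only exactly controlling sets of that size, up to a local move. Optimal placement thus becomes a problem of counting paths.

Theorem \ref{main} concerns general graphs. The worst-case cost of the best placement is exponential for $2$-edge-connected graphs, with sharp rate $2^{\beta/2}$. It is at most polynomial for $4$-edge-connected graphs, and also for $3$-edge-connected cubic expanders. For $3$-edge-connected graphs it is intermediate: it is always at most $e^{o(\beta)}$, and it is at least $\exp(c\beta^{0.438})$ along a sequence of planar cubic graphs. We do not determine the exact order in this last case, and we have not optimized the polynomial factors.

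Our analytic tools are classical. They are the sidewise energy estimate \cite{Sch,LLS,DZ}, and quasimodes obtained from the linear flow on the torus of edge phases; see \cite{BG,CT} for this flow and \cite{DZ,ADJL} for quasimodes on cycles. The number $\beta+1$ is closely related to the maximal eigenvalue multiplicity \cite{KP}, and we claim no novelty for it.

Section \ref{s2} defines the cost and reduces its estimation to two finite problems. Section \ref{s3} treats cubic graphs, and Section \ref{s4} general graphs.

\section{The control cost}\label{s2}

\subsection{Preliminaries}

Let $\Omega=(V,E)$ be a finite connected metric graph without loops. Multiple edges are allowed. For $X\subset V$, let $d(X)$ be the number of edges with exactly one endpoint in $X$. The graph is {\bf $k$-edge-connected} if $d(X)\ge k$ for all $X\ne\emptyset,V$, and {\bf cubic} if all degrees equal three.

\emph{Throughout, $\Omega$ is $2$-edge-connected, its degrees are at least three, and its edge lengths $l_e$ lie in $[1,2]$.} Put $\beta=|E|-|V|+1$ and $L=\sum l_e$. Since $2|E|\ge3|V|$,
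\begin{equation}\label{size}
\beta\ge2,\qquad |E|\le3(\beta-1),\qquad L\le6\beta .
\end{equation}

An {\bf end} is a pair $(v,e)$ with $v$ an endpoint of $e$. We write $\pa u_e(v)$ for the derivative of $u$ at $v$ along $e$, pointing away from $v$. Let $\mH=L^2(\Omega)$, and let $\mH^1$ consist of the continuous functions that are $H^1$ on each edge, with norm $(\|y\|^2+\|y'\|^2)^{1/2}$.

An {\bf active set} $\A=(V^*,J^*)$ consists of a set $V^*$ of vertices, which carry {\bf vertex controllers}, and a set $J^*$ of ends, which carry {\bf edge controllers}. Its size is $|\A|=|V^*|+|J^*|$. The control system of \cite{AE}, with zero potential, is
\begin{gather}
u_{tt}-u_{xx}=0\ \text{ on each edge},\qquad u|_{t=0}=u_t|_{t=0}=0,\label{wave}\\
u_e(v,t)=g_v(t)+f_{v,e}(t),\qquad \sum_{e\ni v}\pa u_e(v,t)=\tilde f_v(t).\label{vc}
\end{gather}
Here the $g_v$ are unknown. The controls $f_{v,e}\in L^2(0,T)$ and $\tilde f_v\in H^1(0,T)'$ vanish unless $(v,e)\in J^*$, respectively $v\in V^*$. The space of controls has the Hilbert sum norm.

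The dual problem is $w_{tt}-w_{xx}=F$, with $w$ continuous and $\sum_{e\ni v}\pa w_e(v,t)=0$ at every vertex, and with data $w(T)\in\mH^1$, $w_t(T)\in\mH$. We call $w$ a {\bf free solution} if $F=0$. Put
$$
\cO(w)^2=\sum_{v\in V^*}\|w(v,\cdot)\|^2_{H^1(0,T)}+\sum_{(v,e)\in J^*}\|\pa w_e(v,\cdot)\|^2_{L^2(0,T)} .
$$
The energy estimate and the usual trace estimate on each edge (\cite{Li}; cf. \cite[Section 2]{AE}) give
\begin{equation}\label{trace}
\cO(w)\le c(\Omega,T)\big(\|w(T)\|_{\mH^1}+\|w_t(T)\|_{\mH}+\|F\|_{L^1(0,T;\mH)}\big).
\end{equation}
The size of this constant will play no role. The final state $(u(T),u_t(T))\in\mH\times(\mH^1)'$ of \eqref{wave}--\eqref{vc} is defined by transposition: for all free solutions $w$,
$$
\langle u_t(T),w(T)\rangle-\langle u(T),w_t(T)\rangle=\sum_{(v,e)\in J^*}\int_0^Tf_{v,e}(t)\,\pa w_e(v,t)\,dt-\sum_{v\in V^*}\langle\tilde f_v,w(v,\cdot)\rangle .
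$$

\begin{definition}
The {\bf cost} $\cC(\A,T)\in(0,\infty]$ is the least number such that every state of norm one in $\mH\times(\mH^1)'$ is reached at time $T$ by a control of norm at most $\cC(\A,T)$. It is infinite if the system is not exactly controllable. We put
$$\cC_{\min}(\Omega,T)=\min_{|\A|=\beta+1}\cC(\A,T).$$
\end{definition}

By duality, $\cC(\A,T)$ is the best constant in the inequality
\begin{equation}\label{obs}
\big(\|w(T)\|_{\mH^1}^2+\|w_t(T)\|^2_{\mH}\big)^{1/2}\le\cC(\A,T)\,\cO(w)\quad\text{for all free solutions }w.
\end{equation}

\subsection{Vertex relations and a lower bound}

\begin{definition}
A {\bf pattern} $\xi$ consists of real numbers $a_v$, one for each vertex, and $b_{v,e}$, one for each end, not all zero, such that
$$
\sum_{e\ni v}b_{v,e}=0\quad\text{for each }v,\qquad a_v^2+b_{v,e}^2=a_{v'}^2+b_{v',e}^2=:r_e^2\quad\text{for each edge }e=vv'.
$$
We call $r_e\ge0$ the {\bf amplitude} on $e$, and put $|\xi|_\A^2=\sum_{V^*}a_v^2+\sum_{J^*}b_{v,e}^2$. The pattern is {\bf invisible} if $|\xi|_\A=0$.
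\end{definition}

\begin{example}
Suppose two vertices $v,v'$ of degree three are joined by a double edge. At $v$ take $a=1$ and $b=0$. At $v'$ take $a=0$, with $b=1$ on the two parallel edges and $b=-2$ on the third. The amplitude is $1$ before the double edge and $2$ after it, and edge controllers at $v$ register nothing. All our lower bounds come from repeating this kind of amplification.
\end{example}

\begin{prop}\label{lower}
Suppose the lengths are rationally independent. Then for every $\A$, every $T>0$ and every pattern $\xi$,
$$
\cC(\A,T)^2\ge\frac{\sum_e l_er_e^2}{T\,|\xi|_\A^2}.
$$
In particular, the cost is infinite if there is an invisible pattern.
\end{prop}

\begin{proof}
Put $z_{v,e}=a_v+ib_{v,e}$. For each edge $e=vv'$ choose $\theta_e$ with $z_{v',e}=e^{i\theta_e}\overline{z_{v,e}}$. By Kronecker's theorem there is a sequence $k\to\infty$ along which $kl_e\to\theta_e$ modulo $2\pi$ for all $e$. Identify $e$ with $(0,l_e)$, with $v$ at $0$, and put
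$$
y^0=a_v\cos kx+b_{v,e}\sin kx,\qquad y^1=a_{v'}\cos k(l_e-x)+b_{v',e}\sin k(l_e-x).
$$
Then $y^0-y^1=\operatorname{Re}\big[(\overline{z_{v,e}}-z_{v',e}e^{-ikl_e})e^{ikx}\big]$ is $o(1)$, and its derivative is $o(k)$. Let $y=\chi y^0+(1-\chi)y^1$ on $e$, where $\chi$ is a fixed smooth function equal to $1$ near $0$ and to $0$ near $l_e$. Then $y$ satisfies the vertex conditions, and
$$
\|y''+k^2y\|_{\mH}=o(k),\qquad \|y\|_\mH^2\to\tfrac12\sum_e l_er_e^2 .
$$
The function $\tilde w=k^{-1}\sin(k(t-T))\,y$ solves the dual problem with $\|F\|_{L^1(0,T;\mH)}\to0$, and $\cO(\tilde w)^2\to\frac T2|\xi|_\A^2$. Let $w$ be the free solution with the same data $(0,y)$ at time $T$. By \eqref{trace}, $\cO(w-\tilde w)\to0$. Now insert $w$ in \eqref{obs}.
\end{proof}

Since $w(T)=0$ in this proof, our lower bounds apply even if only the shape $u(T)$ is prescribed. In particular, they also apply to the velocity space of \cite{AE}, which is a quotient of ours.

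\begin{cor}\label{count}
Suppose $\A$ has no invisible pattern. Then $|\A|\ge\beta+1$. If equality holds, then there is exactly one vertex controller, the edges without controllers form a spanning tree, and every other edge has exactly one controller.
\end{cor}

\begin{proof}
The pattern $a\equiv1$, $b\equiv0$ shows that $V^*\ne\emptyset$. Given a cycle, take $a\equiv0$, take $b=1$ and $b=-1$ on the two ends of the cycle at each of its vertices, and take $b=0$ elsewhere. This pattern shows that every cycle has an edge controller. So the edges without controllers form a forest, which has at most $|V|-1=|E|-\beta$ edges.
\end{proof}

\subsection{Eliminations and an upper bound}

The following procedure generalizes the construction of ST active sets with one source and one sink. It does not require an acyclic orientation.

\begin{definition}
An {\bf elimination} starts from the graph $R=\Omega$ with one token, of weight $1$, at a vertex $s$. It reduces $R$ to a single vertex by moves of two kinds.
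\begin{enumerate}
\item {\bf Cut.} Choose a vertex $v$ with a token, and an edge $e=vv'$ lying on a cycle of $R$. Delete $e$. Give $v'$ a new token, whose weight is the least weight of a token at $v$.
\item {\bf Pruning.} Choose a vertex $v$ of degree one in $R$, with edge $e=vv'$. Delete $v$ and $e$. Replace the tokens at $v$ by one new token at $v'$, whose weight is the sum of theirs.
\end{enumerate}
The active set of the elimination consists of $s$ and the ends $(v,e)$ used in cuts. We write $\Phi$ for the total weight of the tokens. Its final value is the {\bf weight} of the elimination.
\end{definition}

The graph $R$ stays connected, so there are exactly $\beta$ cuts, and the active set has size $\beta+1$. Prunings do not change $\Phi$. Every vertex of $R$ that has lost an edge has a token; in particular, this holds for a vertex about to be pruned.

\begin{prop}\label{upper}
If $\A$ is the active set of an elimination of weight $\Phi$, and $T\ge2L$, then
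$$\cC(\A,T)\le30\beta^2\Phi .$$
\end{prop}

\begin{proof}
Let $w$ be a free solution. For a time interval $I$ put
$$
N_I(v,e)^2=\int_I\big(w_t(v,t)^2+\pa w_e(v,t)^2\big)dt,\qquad \E_e=\int_e(w_t^2+w_x^2)(x,T/2)\,dx .
$$
Let $e=vv'$, $I=[\lambda,T-\lambda]$ and $I'=[\lambda+l_e,T-\lambda-l_e]$, where $\lambda+l_e\le T/2$. The functions $w_t\pm w_x$ are constant along characteristics, and $w_t^2+w_x^2$ is the mean of their squares. Hence
\begin{equation}\label{side}
N_{I'}(v',e)\le N_I(v,e),\qquad \E_e\le N_I(v,e)^2 .
\end{equation}

We follow the elimination, letting $\lambda$ be the total length deleted so far. Each token other than the initial one is associated with the end through which it arrived. We maintain a nondecreasing number $Z$, initially $\|w_t(s,\cdot)\|_{L^2(0,T)}$, such that
\begin{equation}\label{inv}
N_I(v,e)\le pZ\quad\text{whenever a token of weight $p$ is associated with }(v,e).
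\end{equation}
Thus any token of weight $p$ at $v$, including the initial one, gives $\|w_t(v,\cdot)\|_{L^2(I)}\le pZ$. For $(v,e)\in J^*$ put $\eta_{v,e}=\|\pa w_e(v,\cdot)\|_{L^2(0,T)}$.

Consider a move at $(v,e)$ that creates a token of weight $p\ge1$. If it is a cut, then
$$N_I(v,e)\le pZ+\eta_{v,e}\le p(Z+\eta_{v,e}),$$
and we add $\eta_{v,e}$ to $Z$. If it is a pruning, then every other end at $v$ either is associated with a token or lies in $J^*$. We express $\pa w_e(v,t)$ by the Kirchhoff condition and use the triangle inequality in $L^2(I;\mathbb R^2)$, grouping $w_t(v,t)$ with one of the tokens. This gives
$$N_I(v,e)\le pZ+\sum_{(v,e')\in J^*}\eta_{v,e'},$$
and we add the last sum to $Z$. In both cases \eqref{side} shows that \eqref{inv} persists and that $\E_e\le p^2Z^2$.

Each $\eta_{v,e}$ is added at most twice, so $Z\le2\sqrt{\beta+1}\,\cO(w)$ at the end. All weights are at most $\Phi$. By \eqref{size}, the conserved energy $\E=\sum\E_e$ satisfies
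$$\sqrt\E\le\sqrt{|E|}\,\Phi Z\le4\beta\Phi\,\cO(w).$$
Finally, $|w(x,T)|\le|w(s,T)|+\sqrt{L\E}$ for all $x$, and $|w(s,T)|\le\sqrt2\,\cO(w)$. So the left side of \eqref{obs} is at most
$$
\sqrt{2L}\,\cO(w)+(L+1)\sqrt\E\le\big(\sqrt{12\beta}+4\beta(6\beta+1)\big)\Phi\,\cO(w)\le30\beta^2\Phi\,\cO(w).\qedhere
$$
\end{proof}

\section{The cost on cubic graphs}\label{s3}

\subsection{Geometric preliminaries}

Let $\vec\Omega$ be an acyclic orientation of $\Omega$. Following \cite{AZ2,AE}, an {\bf ST active set} of $\vec\Omega$ consists of all sources and, at each vertex that is not a sink, all outgoing ends but one. Its size is $\beta-1$ plus the number of sources and sinks. The size is therefore $\beta+1$ exactly when $\vec\Omega$ is {\bf bipolar}, that is, has one source and one sink.

For a bipolar orientation, let $P(\vec\Omega)$ be the number of directed paths from the source to the sink. A cubic graph without bridges is $2$-connected, so it has bipolar orientations \cite{LEC}. Let $P(\Omega)$ be the minimum of $P(\vec\Omega)$ over them. In such an orientation, each vertex other than the source and the sink is either a {\bf split}, with one incoming edge, or a {\bf merge}, with two. An ST active set has controllers only at the source and the splits.

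Suppose that $V^*=\{s\}$, and that an edge $e=sv$ has a controller at $s$ but none at $v$. A {\bf shift} moves the controllers at $s$ and $(s,e)$ to $v$ and $(v,e)$. Both pairs contribute $r_e^2$ to $|\xi|_\A^2$, so a shift leaves $|\xi|_\A$ unchanged for every pattern.

\begin{lemma}\label{tri}
If $r_1,r_2,r_3\ge0$ satisfy the triangle inequalities, then there are real $a,b_1,b_2,b_3$ with $\sum b_i=0$ and $a^2+b_i^2=r_i^2$.
\end{lemma}

\begin{proof}
Assume $r_1\ge r_2\ge r_3$. Put $a=r_3\sin\phi$, $b_3=r_3\cos\phi$, $b_1=(r_1^2-a^2)^{1/2}$ and $b_2=-(r_2^2-a^2)^{1/2}$. Then $\sum b_i$ is nonnegative at $\phi=0$ and nonpositive at $\phi=\pi$, so it vanishes for some $\phi$.
\end{proof}

\subsection{The cost as a number of paths}

\begin{thm}\label{cubic}
Let $\Omega$ be cubic, with rationally independent lengths. In the following, the lower bounds hold for all $T>0$ and the upper bounds for $T\ge2L$.

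A) If $\A$ is an ST active set of a bipolar orientation $\vec\Omega$, then
$$
\frac{P(\vec\Omega)}{(\beta+1)\sqrt T}\le\cC(\A,T)\le30\beta^2P(\vec\Omega).
$$

B) Suppose $|V|\ge6$. If $|\A|=\beta+1$ and $\cC(\A,T)<\infty$ for some $T$, then, after at most one shift, $\A$ is an ST active set of a bipolar orientation.

C) Suppose $|V|\ge6$. Then
$$
\frac{P(\Omega)}{(\beta+1)\sqrt T}\le\cC_{\min}(\Omega,T)\le30\beta^2P(\Omega).
$$
\end{thm}

\begin{proof}
\emph{Part A.} Order the vertices so that all edges point forward. The source $s$ is first and the sink is last. Let $p_e$ be the number of directed paths that start at $s$ and end with the edge $e$.

At each vertex other than the sink, in order, cut the outgoing edges that have controllers and then prune the vertex. The cuts are allowed because the edges without controllers connect every remaining vertex to the sink. Weights are copied at the source and the splits, and added at the merges. So the token sent along $e$ has weight $p_e$, and the elimination has weight
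\begin{equation}\label{paths}
P(\vec\Omega)=1+\sum_{(v,e)\in J^*}p_e .
\end{equation}
The upper bound follows from Proposition \ref{upper}.

For the lower bound, choose $(v_0,e_0)\in J^*$ for which $\Lambda=p_{e_0}$ is largest. By \eqref{paths}, $\Lambda\ge P(\vec\Omega)/(\beta+1)$. We construct a pattern with $r_{e_0}=\Lambda$ and $|\xi|_\A=1$.

On the edges whose tail is at most $v_0$, put $r_e=\min(p_e,\Lambda)$. Let $S$ consist of those of these edges whose head comes after $v_0$. The vertex $v_0$ is the source or a split, so at least two edges of $S$ have the maximal amplitude $\Lambda$. Hence the numbers $r_e$, $e\in S$, are the side lengths of a closed, possibly degenerate, plane polygon. That is, there are $\zeta_e\in\mathbb C$ with $|\zeta_e|=r_e$ and $\sum_{e\in S}\zeta_e=0$.

Extend $\zeta$ through the vertices after $v_0$, in order. An outgoing edge with a controller gets the value $0$, and the outgoing edge without one gets the sum of the incoming values. The three values entering the sink then add up to $0$. Put $r_e=|\zeta_e|$ on all these edges.

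It remains to choose $a$ and $b$.
\begin{itemize}
\item At the source and the splits up to and including $v_0$, the three amplitudes have a common value $r$. Take $a=r$ and $b=0$.
\item At a split after $v_0$, the amplitudes are $(r,r,0)$, with $0$ on the end that has the controller. Take $a=0$ and $b=(r,-r,0)$.
\item At the merges and the sink, the amplitudes satisfy the triangle inequalities and there are no controllers. Use Lemma \ref{tri}.
\end{itemize}
The only nonzero term of $|\xi|_\A^2$ is $a_s^2=1$. Proposition \ref{lower} gives $\cC(\A,T)\ge\Lambda/\sqrt T$.

\emph{Part B.} We use only that $|\A|=\beta+1$ and that there is no invisible pattern. By Corollary \ref{count}, $V^*=\{s\}$ and the edges without controllers form a spanning tree. Let $\alpha(v)\le2$ be the number of edge controllers at $v$.

We first show that $\alpha(s)\ge1$. Suppose not. Since $\sum\alpha(v)=\beta=|V|/2+1<|V|-1$, some other vertex $v$ has $\alpha(v)=0$. Choose it nearest to $s$ in the tree. Put $r_e=2$ on the tree path from $s$ to $v$, and $r_e=1$ elsewhere. Take $a=0$, $b=(2,-1,-1)$ at $s$ and $v$. Take $a=1$, $b=(\sqrt3,-\sqrt3,0)$ at the inner vertices of the path, and $a=1$, $b=0$ at all other vertices. This pattern is invisible, a contradiction.

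Next we mark vertices one at a time, by a rule analogous to zero forcing \cite{MZC}. Call an edge \emph{known} if it has a marked endpoint or has a controller at $s$. A vertex $v$ may be marked if it has a known edge, and at most one of its edges is both unknown and without a controller at $v$.

Suppose the process stops while some vertices are unmarked. At marked vertices take $a=0$, $b=0$. At unmarked vertices with no known edge take $a=1$, $b=0$. Every other vertex has one known edge, and two unknown edges with no controller at that vertex; there take $a=0$, $b=(0,1,-1)$. This is a pattern, with amplitude $0$ on known edges and $1$ on unknown edges. Since $s$ has a known edge, $a_s=0$, and the pattern is invisible. Hence all vertices get marked, whatever choices are made.

Suppose $\alpha(s)=2$. Mark $s$ first, and orient each edge from the endpoint marked earlier to the one marked later. This orientation is acyclic, and $s$ is its only source. Each vertex has at most one outgoing end without a controller. If $m$ edge controllers lie at tails and there are $\sigma$ sinks, then
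$$|E|\le m+|V|-\sigma\le\beta+|V|-1=|E|.$$
So $\sigma=1$, all edge controllers lie at tails, and each vertex other than the sink has exactly one outgoing end without a controller. Thus $\A$ is an ST active set of a bipolar orientation.

Suppose $\alpha(s)=1$, with the controller on $e=sv$. At the start, $e$ is the only known edge and $s$ cannot be marked. So $v$ can be marked, which means that $v$ has a controller on another edge. After the shift along $e$, there is still no invisible pattern, and the vertex controller lies at a vertex with two edge controllers. The previous case applies.

\emph{Part C.} The upper bound follows from Part A. The lower bound follows from Part B and the pattern of Part A, because a shift preserves $|\xi|_\A$.
\end{proof}

\section{The cost on general graphs}\label{s4}

Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers.

\begin{thm}\label{main}
In the following, the upper bounds hold for all lengths in $[1,2]$ and all $T\ge2L$. The lower bounds hold for all rationally independent lengths in $[1,2]$ and all $T>0$.

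A) If $\Omega$ is $2$-edge-connected, then $\cC_{\min}(\Omega,T)\le60\beta^2\,2^{\beta/2}$. For each $\beta\ge4$ there is a $2$-edge-connected cubic graph with
$$\cC_{\min}(\Omega,T)\ge\frac{2^{(\beta-3)/2}}{(\beta+1)\sqrt T}.$$

B) For each $\epsilon>0$ there is $M_\epsilon$ such that $\cC_{\min}(\Omega,T)\le M_\epsilon e^{\epsilon\beta}$ for every $3$-edge-connected $\Omega$. For each $j\ge1$ there is a $3$-edge-connected planar cubic graph with $\beta=2\cdot3^j+1$ and
$$\cC_{\min}(\Omega,T)\ge\frac{2^{F_j}}{(\beta+1)\sqrt T}.$$
Here $F_j$ is of order $\beta^\gamma$, with $\gamma=\log_3\frac{1+\sqrt5}2=0.4380\ldots$

C) If $\Omega$ is $4$-edge-connected, then $\cC_{\min}(\Omega,T)\le30\beta^2(\beta+1)$.

D) Suppose $\Omega$ is cubic and $3$-edge-connected, has $n$ vertices, and for some $h>0$ satisfies $d(X)\ge h\min(|X|,n-|X|)$ for all $X\subset V$. Then $\cC_{\min}(\Omega,T)\le90\beta^2(3n)^{6/h}$.
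\end{thm}

A random cubic graph satisfies the hypotheses of Part D, with a fixed $h$, with probability tending to one \cite{Bo,Wo}.

By Proposition \ref{upper}, the upper bounds follow once we find eliminations of small weight. By Theorem \ref{cubic}C, the lower bounds follow from lower bounds for $P(\Omega)$.

We use the following terms. An {\bf island} of a graph is a component, with at least one edge, of the graph obtained by deleting all bridges. A {\bf round} of an elimination is a nonempty sequence of cuts, followed by prunings for as long as these are possible. Between rounds, if $R$ still has a cycle, contracting its islands gives a tree all of whose leaves are islands. An island is {\bf terminal} if at most one bridge of $R$ is attached to it. We note:
\begin{equation}\label{token}
\text{if $\Omega$ is $k$-edge-connected, an island attached to fewer than $k$ bridges has a token.}
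\end{equation}
Indeed, either the island contains all of $V$, or one of its vertices has lost an edge.

\subsection{Proof of Part A}

We claim that after the first cut there are always at least two tokens. Only a pruning can reduce their number. Suppose a pruning at $(v,e)$ leaves a single token. Then no other vertex of $R$ had a token, so none had lost an edge. Hence $e$ is the only edge of $\Omega$ leaving $V(R)\setminus\{v\}$, which is impossible.

It follows that after any round, if $R$ has a cycle, at least two tokens lie on islands. Indeed, either $R$ is a single island, or it has two terminal islands and \eqref{token} applies.

We use rounds of one cut each. The first gives $\Phi=2$. We show that the later rounds can be performed in pairs, each pair at most doubling $\Phi$. Take two tokens on islands, of weights $p\le q$, and cut at the vertex holding the first. This creates a third token, of weight at most $p$. Now prune. If a cycle remains, there are again two tokens on islands. They are formed from disjoint sets of the tokens present before the prunings. One of these sets contains at most one of our three tokens, so its weight is at most
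$$q+(\Phi-p-q)=\Phi-p,$$
where $\Phi$ is the total weight before the pair of rounds. Make the second cut there. The total weight is now at most $\Phi+p+(\Phi-p)=2\Phi$. The elimination therefore has weight at most $2\cdot2^{\lceil(\beta-1)/2\rceil}\le2^{1+\beta/2}$.

For the lower bound, join $\beta-1$ double edges into a ring by single edges. This is a cubic graph with $2(\beta-1)\ge6$ vertices. Fix a bipolar orientation. Removing the double edges that contain the source or the sink leaves at most two chains, one of which has at least $(\beta-3)/2$ double edges. Every vertex lies on a directed path from the source to the sink, and such a path that meets the chain must traverse all of it. Parallel edges have the same direction, by acyclicity, so the path can use either edge of each pair. Hence $P(\Omega)\ge2^{(\beta-3)/2}$. \qed

\subsection{Proof of Part B}

We first show that a large terminal island allows many cuts with no pruning between them. Step 1 below is a variant of the theorems of Tutte \cite{Tu2} and Mader \cite{Ma} on non-separating paths, and uses an extremal choice that is standard in that subject.

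\begin{lemma}\label{big}
Let $\Omega$ be $3$-edge-connected, let $W\ge2$ be an integer, and put $\Theta(W)=4W(2W)^W$. If $R$ has a terminal island $Q$ with at least $\Theta(W)$ independent cycles, then a round with at least $W$ cuts is possible.
\end{lemma}

\begin{proof}
Let $K$ be the set of vertices of $Q$ with tokens. It is nonempty by \eqref{token}. Let $z$ be the vertex of $Q$ at which the bridge is attached, or any vertex of $Q$ if there is no bridge. A vertex of $Q$ outside $K\cup\{z\}$ has all its edges in $Q$. Therefore
\begin{equation}\label{three}
\text{at least three edges of $Q$ leave each nonempty set }X\subset V(Q)\setminus(K\cup\{z\}).
\end{equation}
Call a set $D$ of edges of $Q$ \emph{removable} if $Q-D$ is connected and each component of the graph formed by $D$ meets $K$. Such a set can be cut in one round, proceeding outwards from $K$. Suppose that every removable set has fewer than $W$ edges.

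\emph{Step 1: each vertex $x$ of $Q$ is joined to $K$ by a removable path, and so is at distance less than $W$ from $K$.} Distances here count edges. For a path $\Pi$ in $Q$ from $K$ to $x$, list the vertex sets $X_0,\dots,X_m$ of the components left after deleting its edges, with $z\in X_0$ and $|X_1|\ge\dots\ge|X_m|$. Choose $\Pi$ so that $(|X_0|,|X_1|,\dots)$ is lexicographically largest.

Suppose $m\ge1$. All edges of $Q$ leaving $X_m$ lie on $\Pi$, and there are at least two, since $Q$ has no bridge. Let $x'$ and $x''$ be the first and last vertices of $\Pi$ in $X_m$.
\begin{itemize}
\item If $X_m$ meets $K$, replace the part of $\Pi$ up to $x''$ by a path from $K$ to $x''$ inside $X_m$. The new path uses at most one edge leaving $X_m$.
\item Otherwise, at least three edges leave $X_m$, by \eqref{three}. Replace the part of $\Pi$ between $x'$ and $x''$ by a path inside $X_m$. The new path uses at most two of them.
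\end{itemize}
In both cases an edge leaving $X_m$ has been released. The sets $X_0,\dots,X_{m-1}$ remain connected, and one of them now lies in a strictly larger component. Considering the first such set, we see that the list of sizes has increased. Hence $m=0$.

\emph{Step 2: each vertex $x$ has degree less than $2W$ in $Q$.} Each component of $Q-x$ is joined to $x$ by at least two edges. So at least half of the edges at $x$ can be deleted together without disconnecting $Q$. The edge sets whose deletion leaves $Q$ connected are the independent sets of a matroid, the cographic matroid. By augmentation, we can add edges at $x$ to the path of Step 1 to get a removable set whose size is at least half the degree of $x$.

\emph{Step 3.} Let $D$ be a maximal removable set, and let $Y$ be the set of vertices on cycles of $Q-D$. By maximality, $Y$ contains no vertex of $K$ and no endpoint of an edge of $D$. Contract the islands of $Q-D$ to get a tree. Since $Q$ has no bridge, each leaf contains an endpoint of an edge of $D$, so there are $\ell<2W$ leaves. By \eqref{three}, all these islands except possibly one have degree at least three in the tree. In a tree with $\ell\ge2$ leaves, the degrees that are at least three add up to at most $3(\ell-2)$. So at most $6W$ edges of $Q$ leave $Y$.

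By Step 1, every vertex of $Y$ is within distance $W-2$ of the endpoint in $Y$ of such an edge. By Step 2, $|Y|\le6W(2W)^{W-1}$, and $Y$ spans at most $W|Y|$ edges. The number of independent cycles of $Q$ is therefore at most $|D|+3W(2W)^W<\Theta(W)$, a contradiction.
\end{proof}

\emph{The upper bound.} Fix an integer $W\ge2$. Define $B_0=1$ and $B_{i+1}=\Theta\big(W(2WB_i+1)\big)$. We build an elimination in phases, starting from any vertex. At the start of a phase there are two cases.

Case 1: $R$ has at least $2W$ islands. A tree has more leaves than vertices of degree at least three, so at least $W$ islands are attached to at most two bridges. These have tokens, by \eqref{token}. The phase is a single round, with one cut in each of them.

Case 2: $R$ has fewer than $2W$ islands. Then for some $0\le i<2W$, no island has its number of independent cycles in $[B_i,B_{i+1})$. Call an island large if this number is at least $B_{i+1}$. As long as $R$ has a cycle and no large island is terminal, perform a round with one cut in a terminal island. These rounds leave the large islands intact, so there are at most $2WB_i$ of them. Then either the elimination is finished, or a large island is terminal. In the latter case, Lemma \ref{big} ends the phase with a round of at least $W(2WB_i+1)$ cuts.

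In every phase, except possibly the last, the number of cuts is at least $W$ times the number of rounds. The total number $N$ of rounds therefore satisfies $N\le\beta/W+2WB_{2W}$. For $\beta\ge2W^2B_{2W}$ this is at most $2\beta/W$.

A token created by a cut has the weight of some token present at the start of the round. So a round with $m$ cuts multiplies $\Phi$ by at most $1+m$. There are $\beta$ cuts in all. By the inequality of arithmetic and geometric means, and since $(1+\beta/N)^N$ increases with $N$, the weight is at most
$$
(1+\beta/N)^N\le(1+W/2)^{2\beta/W}.
$$
Choose $W$ so that $\frac2W\log(1+W/2)<\epsilon$. Proposition \ref{upper} gives the bound for large $\beta$, and Part A covers the remaining values.

\emph{The lower bound.} Let $\Omega_0$ be the complete graph on four vertices. Obtain $\Omega_{j+1}$ from $\Omega_j$ by replacing each vertex by a triangle, with one old edge attached at each corner. These graphs are cubic, planar and $3$-edge-connected. The graph $\Omega_j$ has $4\cdot3^j$ vertices, so $\beta=2\cdot3^j+1$.

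A \emph{cell of level $i$} in $\Omega_j$ is the set of $3^i$ vertices arising from one vertex of $\Omega_{j-i}$. It is attached to the rest of the graph by three edges. Fix a bipolar orientation of $\Omega_j$, and consider a cell containing neither the source nor the sink. It has either one entering edge and two leaving edges, or the reverse. So there are two pairs consisting of an entering and a leaving edge. Each pair is joined by a directed path through the cell: in the first case follow edges backwards from the leaving edge, and in the second follow them forwards from the entering edge. Let $2^x$ and $2^y$ be the numbers of such paths for the two pairs, so that $x,y\ge0$. We claim that at level $i\ge1$,
\begin{equation}\label{fib}
\max(x,y)\ge F_i,\qquad x+y\ge F_{i+1}.
\end{equation}

The cell consists of three cells $A,B,C$ of the level below, joined pairwise by edges. These three edges cannot be oriented cyclically, since paths through $A,B,C$ would complete them to a directed cycle. So we may assume they are $A\to B$, $A\to C$ and $B\to C$. The outer edge of $A$ then enters, and that of $C$ leaves. Reversing all edges and exchanging $A$ with $C$ if necessary, we may assume that the outer edge of $B$ leaves. At level $1$ the numbers of paths are $1$ and $2$, and \eqref{fib} holds.

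Now let $A,B,C$ have level $i$ and satisfy \eqref{fib}. Denote their exponents as follows:
\begin{itemize}
\item $x_A,y_A$ for paths leaving $A$ towards $B$ and towards $C$;
\item $x_B,y_B$ for paths leaving $B$ by the outer edge and towards $C$;
\item $x_C,y_C$ for paths entering $C$ from $A$ and from $B$.
\end{itemize}
The exponents of the whole cell satisfy
$$
x=x_A+x_B,\qquad y\ge y_A+x_C,\qquad y\ge x_A+y_B+y_C .
$$
Adding these gives $x+2y\ge3F_{i+1}$, so $\max(x,y)\ge F_{i+1}$. Adding the first to each of the other two gives
$$x+y\ge F_{i+1}+\max(x_C,y_C)\ge F_{i+2}.$$
This proves \eqref{fib}.

One of the four cells of level $j$ contains neither the source nor the sink. The paths through it extend to distinct paths from the source to the sink. Hence $P(\Omega_j)\ge2^{F_j}$. \qed

\subsection{Proofs of Parts C and D}

\emph{Part C.} By the theorem of Tutte \cite{Tu1} and Nash-Williams \cite{NW}, a $4$-edge-connected graph has two edge-disjoint spanning trees $\mathcal T_1$ and $\mathcal T_2$. Start at any vertex and cut the edges of $\mathcal T_1$, proceeding outwards. Now every vertex has a token. Next cut all other edges outside $\mathcal T_2$, and finally prune $\mathcal T_2$. Each cut is allowed because $\mathcal T_2$ is still present, and each creates a token of weight $1$. The elimination has weight $\beta+1$. \qed

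\emph{Part D.} The first round consists of two cuts at the initial vertex. It gives $\Phi=3$ and removes that vertex. Each later round consists of one cut, made at a lightest token among those on islands.

Before such a round, let the islands have vertex sets $X_1,\dots,X_c$, with $M<n$ vertices in all. In the tree obtained by contracting the islands, all other vertices have degree at least two. So the degrees of the islands add up to at most $2c-2$. A vertex on an island has lost at most one edge, since $\Omega$ is cubic. Using $d(X_i)\ge3$, we find that the number of vertices on islands that have tokens is at least
$$
\sum_id(X_i)-(2c-2)\ge\frac13\sum_id(X_i)\ge\frac h3\min(M,n-M).
$$
The round therefore multiplies $\Phi$ by at most $1+3/(h\min(M,n-M))$. The vertex at which we cut had degree two in $R$, so $M$ strictly decreases. The weight of the elimination is at most
$$
3\exp\Big(\frac3h\sum_{M=1}^{n-1}\frac1{\min(M,n-M)}\Big)\le3\exp\Big(\frac6h(1+\log n)\Big)\le3(3n)^{6/h}.
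$$
This completes the proof of Theorem \ref{main}. \qed

\end{document}
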